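# Sharp Thresholds and the Limits of Sieve-Based Termination Analysis for Random Generalized Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the hierarchical sieve of Srivastava (2023) gains over the original Sieve on large sparse random plans, and how much it leaves unproved. We consider finite-memory policies with $n$ control states, $cn$ random edges and $\alpha n$ variables. Each edge makes $k$ random changes drawn from a fixed, bounded, symmetric distribution, and $1<c<2^k$. The only edge conditions are non-negativity conditions, and termination is required from every control state.

As $n\to\infty$, we obtain two explicit thresholds $\alpha_{\rm term}<\alpha_{\rm sieve}$. The limiting probability of termination jumps from $0$ to $1-c/2^k$ at $\alpha_{\rm term}$. The limiting probability that either sieve proves termination makes the same jump only at $\alpha_{\rm sieve}$. This lower bound holds for all choices of elimination forests. It also holds for every test that accepts a policy only if each infinite walk drives some single variable to $-\infty$. For fixed $c$, the ratio of the two thresholds grows as $\Theta(k/\log k)$.

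## 1. Introduction

A generalized plan uses loops to solve many planning problems at once, so any system that learns or synthesizes such plans needs to recognize those that terminate. The standard tool is the Sieve algorithm (Srivastava, Zilberstein, Immerman, & Geffner, 2011), which uses only the signs of action effects. Srivastava (2023) introduced a hierarchical sieve that also uses their magnitudes. It decomposes a plan with a directed elimination forest and computes net changes along the resulting paths.

The evidence for the wider scope of this method includes small, randomly generated policies that it accepts and the Sieve rejects. Srivastava observed that the difficulty of these policies depends on the number of variables, and proposed studying the ratio of variables to control states. He also suggested searching for better elimination forests and refining the sets of paths.

This paper settles the role of that ratio in a natural random model, and gives a lower bound that covers both suggested improvements. In our model, each of $cn$ edges joins two random control states and makes $k$ bounded, symmetric random changes to $\alpha n$ variables, where $1<c<2^k$. Edges carry only non-negativity conditions, and executions may start in any control state. As the number $n$ of control states grows, we prove the following limits.

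| Limiting probability that | $\alpha<\alpha_{\rm term}$ | $\alpha_{\rm term}<\alpha<\alpha_{\rm sieve}$ | $\alpha>\alpha_{\rm sieve}$ |
|---|---|---|---|
| the policy terminates | $0$ | $1-c/2^k$ | $1-c/2^k$ |
| the hierarchical sieve accepts, using the best forests | $0$ | $0$ | $1-c/2^k$ |
| the Sieve accepts | $0$ | $0$ | $1-c/2^k$ |

Thus, except possibly at $\alpha=\alpha_{\rm sieve}$, the hierarchical sieve has no asymptotic advantage over the Sieve in this model. The middle interval is never empty. Within it, almost every terminating policy is out of reach of both sieves, although one linear program proves its termination.

The lower bound rests on a feature shared by the two sieves: for each infinite walk, they find a single variable that is driven down forever. Below $\alpha_{\rm sieve}$, we find a strongly connected subgraph in which every decreased variable can be replenished by some cycle. Actual non-termination requires more, namely one closed walk that maintains all variables simultaneously. We use sign symmetry to relate the corresponding flow problem to the rank of a sparse matrix. A flow can split into components that no execution can combine, so we then show that the components can be joined without moving the threshold.

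Sec. 2 discusses earlier work and Sec. 3 defines the model. Sec. 4 identifies the properties of the sieves that we need. Sec. 5 proves the threshold theorems and evaluates the thresholds, and Sec. 6 concludes.

## 2. Related Work

### 2.1 Termination of Counter-Based Plans

The Sieve is sound and complete when effects have unspecified magnitudes (Srivastava et al., 2011; Bonet & Geffner, 2020). For exact magnitudes, Srivastava (2023) developed the hierarchical sieve. Dong, Shi, Zeng, and Liu (2025) later supplemented the Sieve with a net-change test for simple loops. Our lower bound covers all three tests.

A policy with only non-negativity conditions is a vector addition system with states. Termination of such a system from all configurations is decidable in polynomial time by repeated linear programming (Kosaraju & Sullivan, 1988; Brázdil et al., 2018). Complete tests for our setting are therefore known. Our question is how often the tests differ. We are not aware of an earlier threshold theorem either for termination of these systems or for the sieves. Bylander (1996) gave a probabilistic analysis of the different problem of classical plan existence.

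### 2.2 Random Linear Systems

Wendel (1962) computed the probability that symmetric random vectors in general position have a non-negative dependency. Tikhomirov (2023) extended this, up to small errors, to i.i.d. symmetric subgaussian entries. Neither result applies to columns with a bounded number of non-zero entries. De Martino, Martelli, Monasson, and Pérez Castillo (2007) studied sparse production systems with the cavity method. Their model has no control graph and hence no connectivity requirement.

The correspondence between random signs and random subsets that we use is classical. Forms of it appear in the work of Zaslavsky (1975), McDiarmid (1981) and Lawrence (1983). Our use of Pajor's (1985) lemma follows the treatment of graph orientations by Kozma and Moran (2013). Our rank calculation adapts the argument of Bordenave, Lelarge, and Salez (2011) to two kinds of rows and combines it with Lück's (1994) bound on small eigenvalues. The gap between a pruning threshold and a feasibility threshold has a well-known analogue in random XORSAT (Dubois & Mandler, 2002).

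## 3. Problem Formulation

We use deterministic semantics with default edge conditions, the setting analyzed by Srivastava (2023).

**Definition 1.** A *finite-memory policy* (FMP) $\Phi$ over variables $V$ is a finite directed multigraph on a set $Q$ of control states, with an effect $\Delta_e\in\mathbb Z^V$ on each edge $e$. An execution starts at any control state with any valuation in $\mathbb N^V$. It follows edges and adds their effects, keeping all variables non-negative. The policy is *terminating* if it has no infinite execution.

Parallel edges represent a choice of actions. Allowing every starting control state is equivalent to adding a new initial state with an effect-free edge to each old one. Below, "state" always means control state. A walk *increases* or *decreases* a variable according to its net effect.

An FMP is non-terminating iff it has a non-empty closed walk with non-negative effect on every variable. Such a walk can be repeated forever from a large valuation. Conversely, Dickson's lemma extracts one from any infinite execution.

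**Definition 2.** A *sustainable flow* is a non-zero vector $f\ge 0$ on the edges that is conserved at every state and satisfies $\sum_e f_e\Delta_e\ge0$.

The components of the support of such a flow are strongly connected. Its constraints are rational, so it can be replaced by an integer sustainable flow with the same support. Taking Euler tours gives:

$$\Phi\text{ is non-terminating}\iff \Phi\text{ has a sustainable flow with connected support.}\tag{1}$$

### 3.1 Random Policies

Fix an integer $k\ge1$, reals $1<c<2^k$ and $\alpha>0$, and a finitely supported distribution $\nu$ on $\mathbb Z\setminus\{0\}$ that is invariant under negation. The uniform distribution on $\{-1,+1\}$ is an example.

**Definition 3.** The *random policy* $\Phi_n$ has $n$ states, $d=\lfloor\alpha n\rfloor$ variables and $m=\lfloor cn\rfloor$ edges. Each edge has a uniformly random tail, a uniformly random head and $k$ *slots*. A slot consists of a uniformly random variable and an amount drawn from $\nu$. All choices are independent. The edge adds each amount to the variable in its slot.

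All limits are taken as $n\to\infty$ unless stated otherwise, and "whp" means with probability tending to $1$.

An edge is *positive* if all its amounts are positive, and a *positive cycle* consists of positive edges. Such a cycle rules out termination. Put $\theta=c/2^k$. By the standard method of moments, the numbers of positive cycles of lengths $j=1,2,\dots$ converge to independent Poisson variables with means $\theta^j/j$. These means also bound the expectations for every $n$, so

$$\Pr(\Phi_n\text{ has no positive cycle})\to1-\theta.\tag{2}$$

This explains the range of $c$. For $c\ge2^k$ a positive cycle exists whp, and for $c\le1$ the control graph has no giant strongly connected component (SCC).

### 3.2 The Thresholds

Let $\rho(t)$ be the largest solution in $[0,1]$ of $\rho=1-\exp(-t\rho)$. It is continuous, and it is zero exactly when $t\le1$. Define

$$s(y)=\frac{1+y}{2},\qquad a(y)=\frac{kc}{2}\,s(y)^{k-1}\rho\big(c\,s(y)^k\big)^2,\qquad \ell(y)=-\ln(1-y),$$

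and

$$\alpha_{\rm sieve}=\sup_{0<y<1}\frac{a(y)}{\ell(y)},\qquad\qquad \alpha_{\rm term}=\sup_{0<y<1}\frac{\int_0^y a}{\int_0^y\ell}.\tag{3}$$

The function $a$ vanishes near $0$ and is positive near $1$. Both ratios extend to continuous functions of $(y,c)\in[0,1]\times(1,2^k)$. Hence both thresholds are positive, finite and continuous in $c$. Since $a\le\alpha_{\rm sieve}\ell$, with strict inequality for small $y>0$, we have $\alpha_{\rm term}<\alpha_{\rm sieve}$. Neither threshold depends on $\nu$.

## 4. Determining Termination One Variable at a Time

### 4.1 Background on the Two Sieves

The Sieve repeatedly deletes an edge of an SCC if the edge decreases a variable that no edge of that SCC increases. It accepts if the graph becomes acyclic.

The hierarchical sieve works in rounds, on the whole graph or on each SCC separately. Each round builds a *directed elimination forest* (DEF). Its nodes are pairs $\langle H,v\rangle$, where $H$ is a strongly connected subgraph and $v$ is one of its states. The roots correspond to the non-trivial SCCs of the current graph. The children of $\langle H,v\rangle$ correspond to the non-trivial SCCs of $H-v$.

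The algorithm forms a list $\Pi$ containing two kinds of paths for each node:

- the simple cycles through $v$ in the graph obtained from $H$ by contracting each child, counting effects only on uncontracted edges;
- the non-empty cycle-free paths in $H$ from a state where an edge enters $H$ to a state where an edge leaves $H$.

Call a variable *safe* if no member of $\Pi$ increases it. The algorithm accepts if every member of $\Pi$ decreases a safe variable. Otherwise it considers the variables $x$ such that every member of $\Pi$ containing an edge that affects $x$ decreases $x$. It deletes the edges that decrease these variables and starts another round. If there is no such edge, it returns "unknown". This deletion rule is the one justified by Srivastava's theorem on edges that can be executed only finitely often.

### 4.2 Per-Variable Tests

The following notion captures what these algorithms prove, without reference to any decomposition.

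**Definition 4.** An FMP is *draining* if, along every infinite walk in its graph, the cumulative change in some variable tends to $-\infty$. A *per-variable test* is any procedure that accepts only draining FMPs.

Draining policies terminate. The variable may depend on the walk, and we place no limit on the running time of a test. The property depends only on the effect sequences of infinite walks. It is therefore unchanged by unrolling loops or adding memory in any way that preserves those sequences.

**Example 1.** A three-edge cycle with effects $-1,-1,+1$ on one variable is draining, although the Sieve rejects it. Now take one state with two loops whose effects are $(1,-2)$ and $(-2,1)$. This policy terminates because the sum of the variables decreases. It is not draining: alternating sufficiently long runs of the two loops makes each cumulative change positive infinitely often.

Call a non-empty edge set $T$ *closed* if its set of tails equals its set of heads, and every variable decreased by an edge of $T$ is increased by an edge of $T$. The support of a sustainable flow is closed.

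**Lemma 1.** *The following hold for every FMP and all choices of DEFs.*

1. *If the Sieve or the hierarchical sieve accepts, the FMP is draining.*
2. *If the FMP has no closed set, both algorithms accept.*
3. *Suppose $K$ is a non-empty strongly connected edge set, and every variable decreased by an edge of $K$ is increased by some closed walk in $K$. Then the FMP is not draining.*

*Proof.* In each round, every simple cycle $C$ of the current graph is an edge-disjoint union of members of $\Pi$. Indeed, take the deepest node $\langle H,v\rangle$ with $C\subseteq H$. Then $v\in C$, and the path $C-v$ cannot leave and re-enter an SCC of $H-v$. So $C$ consists of one cycle of the contracted graph and at most one path through each child.

(1) Follow an infinite walk and erase simple cycles as they close. Let $\mathcal C$ be the set of cycles erased infinitely often. Their union $K$ is the set of edges used infinitely often, and it is strongly connected. The cumulative effect differs from the total effect of the erased cycles by a bounded amount. It therefore suffices to find a variable that no cycle in $\mathcal C$ increases and some cycle in $\mathcal C$ decreases.

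Consider the first step that deletes an edge of $K$ or accepts a graph containing $K$. If either algorithm deletes an edge of $K$ on account of $x$, then $x$ has the required property. If the hierarchical sieve accepts, then every cycle in $\mathcal C$ decreases some safe variable, and none increases a safe variable.

(2) When either algorithm gets stuck, the edges inside the non-trivial SCCs under consideration form a closed set. Otherwise some variable would be decreased but never increased by these edges, and a further deletion would be possible.

(3) Go through the variables decreased in $K$ in round-robin order. For each one, travel within $K$ to a closed walk that increases it, and repeat that walk at least once and until its cumulative change is positive. No variable tends to $-\infty$. If no variable is decreased in $K$, any infinite walk in $K$ will do. ∎

The test of Dong et al. (2025) is also per-variable. When it accepts, an infinite walk either uses an edge deleted by the Sieve infinitely often, or eventually stays on one simple cycle that decreases a variable.

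## 5. Results

Sec. 5.1 proves the threshold theorems, and Sec. 5.2 gives numerical values of the thresholds.

### 5.1 Theoretical Analysis and Results

Theorems 1 and 2 locate the threshold for per-variable tests. Theorems 3 and 4 locate the threshold for termination. Throughout, $\Phi_n$ and its parameters are as in Sec. 3.1.

#### 5.1.1 A Lower Bound for All Per-Variable Tests

We want a set $Y$ of variables, each of which can be increased by a cycle that consumes only other variables of $Y$. Any such set depends on the policy. The next lemma allows us to test an independent random set instead. Its exposure argument is of the kind used for bootstrap percolation by Janson, Łuczak, Turova, and Vallier (2012).

**Lemma 2.** *Partition $V$ into blocks $V_1,\dots,V_B$, each of size at least $t\ge1$, and let $\Psi:2^V\to2^V$ be monotone. Let $\pi$ be a uniformly random permutation preserving each block, and let $Z$ contain $t$ uniformly random elements of each block. Then*
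$$\Pr\big(\exists\,Y\ne\emptyset:\ Y\subseteq\pi(\Psi(Y))\big)\ \ge\ \Pr\big(|\Psi(Z)\cap V_j|\ge t\text{ for all }j\big).$$

*Proof.* Order each block uniformly at random, and let $Z$ consist of the last $t$ elements of each order. We construct $\pi$ while maintaining the set $Y$ of unused images, initially $V$.

While some $v\notin\Psi(Y)$ has no image, select one by a fixed rule. Let $\pi(v)$ be the first unused element of its block, and remove that element from $Y$. When the loop stops, record $Y$ and assign the remaining images in the same way. Each image is uniform among the unused elements of its block, so $\pi$ is uniform. The recorded set satisfies $\pi^{-1}(Y)\subseteq\Psi(Y)$.

Suppose $|\Psi(Z)\cap V_j|\ge t$ for all $j$. As long as $Y\supseteq Z$, every selected element lies outside $\Psi(Z)$. There are at most $|V_j|-t$ such elements in $V_j$, so their images lie outside $Z$. Hence the recorded $Y$ contains $Z$. ∎

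We use the following result of Pittel and Poole (2016, Theorem 1.1), which refines work of Karp (1990). For $c'>1$, a uniformly random simple digraph with $n$ vertices and $(c'+o(1))n$ arcs whp has an SCC with $(\rho(c')^2+o(1))n$ vertices and $(c'\rho(c')^2+o(1))n$ arcs. This also holds for our multigraphs. They have $O(1)$ loops and repeated arcs in expectation, and removing these leaves a uniform simple digraph of its size.

**Theorem 1.** *If $\alpha<\alpha_{\rm sieve}$, then whp $\Phi_n$ is not draining. In particular, whp no per-variable test accepts it.*

*Proof.* Choose $y\in(0,1)$ with $a(y)>\alpha\ell(y)$. By continuity, we can choose $c_1\in(1,c)$ and an integer $B$ such that

$$1-\exp(-a_1/\alpha)>y,\tag{4}$$

where
$$s_1=s\big(y(1-1/B)\big),\qquad c'=c_1s_1^k,\qquad a_1=\tfrac{kc_1}{2}s_1^{k-1}\rho(c')^2.$$
In particular, $c'>1$. Split $V$ into $B$ blocks of nearly equal size and put $t=\lfloor yd/B\rfloor$. Call an SCC *large* if it has at least $\rho(c')^2n/2$ states.

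Expose only the first $\lfloor c_1n\rfloor$ edges. Let $G[Y]$ consist of the exposed edges whose negative slots all have variables in $Y$. For $x\in V_j$, put $x\in\Psi(Y)$ if $x$ occupies a positive slot of an edge inside a large SCC of $G[Y\setminus V_j]$. This map is monotone.

**An independent set of variables.** Take $Z$ as in Lemma 2, independently of the policy. Each exposed edge belongs to $G[Z\setminus V_j]$ with probability $s_1^k+o(1)$, independently of its endpoints and of the other edges. Hence whp this graph has a large SCC with $(c'\rho(c')^2+o(1))n$ edges.

Condition on which edges are present and on their endpoints. Their slots remain independent. Each is positive with probability $1/(2s_1)+o(1)$, and a positive slot has a uniform variable. Thus whp the SCC has $(a_1+o(1))n$ positive slots, and they cover a fraction $1-\exp(-a_1/\alpha)+o(1)$ of $V_j$. By (4), whp $|\Psi(Z)\cap V_j|\ge t$ for all $j$.

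**A self-supporting set of variables.** Apply an independent uniform block-preserving permutation $\pi$ to the variables in all exposed positive slots. This preserves the distribution of the policy and every graph $G[Y]$, and it replaces $\Psi$ by $\pi\circ\Psi$. Lemma 2, applied conditionally on the original policy, shows that whp there is a non-empty $Y\subseteq\Psi(Y)$.

Fix such a $Y$. Each $x\in Y\cap V_j$ occupies a positive slot on a cycle of $G[Y\setminus V_j]$. That cycle has no negative slot on $x$, so it increases $x$. It also lies in a large SCC of $G[Y]$.

**Joining the components.** The number of large SCCs of $G[Y]$ is bounded. The $\Omega(n)$ unexposed edges therefore whp include a positive edge from each of them to each other one. These SCCs and joining edges form a strongly connected set that decreases only variables of $Y$. Lemma 1(3) applies. ∎

#### 5.1.2 The Sieve Attains the Lower Bound

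We first rule out small obstructions other than positive cycles. Note that a variable with a negative slot in a closed set also has a positive slot there. This remains true when one edge has several slots on the same variable.

**Lemma 3.** *There is $\varepsilon>0$ such that whp every closed set with at most $\varepsilon n$ edges consists of positive edges.*

*Proof.* Fix $t$ edges. A partition of $t$ objects into $t-i$ classes is determined by a forest with $i$ edges, so there are at most $(t^2/2)^i/i!$ such partitions. The probability that the tails and heads form the same set is therefore at most

$$\sum_{i<t}\binom n{t-i}\frac{\big((t-i)!\,(t^2/2)^i/i!\big)^2}{n^{2t}}\le\frac{t!}{n^t}\sum_{i\ge0}\frac{(\mathrm e t^3/4n)^i}{(i!)^2}\le\frac{t!}{n^t}\exp\big(t\sqrt{\mathrm et/n}\big).$$

Here we used $(t-i)!\le t!\,(\mathrm e/t)^i$.

Independently, consider the event that some slot is negative and every negative slot uses the variable of a positive slot. Summing over sign patterns bounds its probability by $2^{-kt}\big((1+kt/d)^{kt}-1\big)$.

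There are at most $(cn)^t/t!$ choices of the edges. So the expected number of closed sets of size $t$ containing a negative slot is at most
$$\theta^t\exp\big(t\sqrt{\mathrm et/n}\big)\big((1+kt/d)^{kt}-1\big).$$
This tends to zero for each fixed $t$. If $\varepsilon$ is small, it is at most $((1+\theta)/2)^t$ for all $t\le\varepsilon n$. The sum over these $t$ tends to zero by dominated convergence. ∎

For larger sets, we use the incidence graph that joins each edge to its two states and its $k$ variables. The usual Poisson approximation shows that the neighborhood of a given edge, to any fixed depth, converges in distribution to the following random tree.

- A state has independent ${\rm Poisson}(c)$ numbers of incoming and outgoing child edges.
- A variable has ${\rm Poisson}(kc/\alpha)$ child edges, attached with independent amounts from $\nu$.
- Each child edge has new states and variables in its other positions.

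With $\lambda=kc/(2\alpha)$, the following equations will arise twice:

$$u=1-\exp\big(-c\,u\,s(y)^k\big),\qquad y=1-\exp\big(-\lambda u^2s(y)^{k-1}\big).\tag{5}$$

Their solutions in $[0,1]^2$ are $(0,0)$ and the pairs with $0<y<1$, $u=\rho(c\,s(y)^k)$ and $a(y)=\alpha\ell(y)$.

**Theorem 2.** *If $\alpha>\alpha_{\rm sieve}$, then the Sieve accepts $\Phi_n$ with probability tending to $1-\theta$. The same holds for the hierarchical sieve, however its DEFs are chosen.*

*Proof.* Declare every edge of the tree $0$-*supported*. An edge is $(L+1)$-supported if the following hold at all its positions except the one joining it to its parent:

- its tail has an $L$-supported incoming child;
- its head has an $L$-supported outgoing child;
- the variable of each negative slot has an $L$-supported child attached by a positive slot.

An edge of a closed set is $L$-supported whenever its neighborhood is a tree to sufficient depth.

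Let $u_L$ be the probability that a state has an $L$-supported incoming child. By symmetry, the same probability applies to outgoing children. Let $y_L$ be the probability that a variable has an $L$-supported child attached by a positive slot. By Poisson thinning, $(u_{L+1},y_{L+1})$ is obtained from $(u_L,y_L)$ by the right-hand sides of (5). These sequences decrease to a solution of (5), which must be $(0,0)$ because $\alpha>\alpha_{\rm sieve}$.

The root is $(L+1)$-supported with probability at most $u_L^2$. Hence the expected number of edges lying in closed sets is $o(n)$. By Markov's inequality and Lemma 3, whp every closed set consists of positive edges and therefore contains a positive cycle. By Lemma 1, whp both algorithms accept exactly when there is no positive cycle. Now apply (2). ∎

#### 5.1.3 Termination Above the Lower Threshold

Associate with each edge the column
$$b_e=(\mathbf 1_{{\rm head}(e)}-\mathbf 1_{{\rm tail}(e)},\ \Delta_e)\in\mathbb Z^{Q\cup V}.$$
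For a set $U$ of edges and variables, let $A_U$ have the columns $b_e$ for $e\in U$, with the rows of the variables in $U$ deleted. Write $A_j$ for this matrix when $U$ is a uniformly random subset of the first $j$ edges and the variables. Let $\operatorname{nul}$ denote the dimension of the kernel over $\mathbb R$, and put
$$J(y)=\frac12\int_0^y(a-\alpha\ell),\qquad J^*=\max_{0\le y\le1}J(y).$$
By (3), $J^*>0$ if $\alpha<\alpha_{\rm term}$, and $J^*=0$ otherwise.

**Lemma 4.** $\mathbb E\operatorname{nul}(A_m)/n\to J^*$.

*Proof.* Write $A=A_m$, and let the constant $W$ bound the squared norm of every possible column.

**Regularization.** For $0<t<1$, let $X_e^t=t\,[(tI+A^{\mathsf T}A)^{-1}]_{ee}$. Then $\sum_eX_e^t=\sum_\xi t/(t+\xi)$, where $\xi$ ranges over the eigenvalues of $A^{\mathsf T}A$.

The product of the non-zero eigenvalues is a positive integer, and their sum is at most $mW$. Taking logarithms shows that at most $2mW/\ln(1/t)$ of them lie in $(0,\sqrt t\,]$. Thus

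$$0\le\sum_eX_e^t-\operatorname{nul}(A)\le m\sqrt t+\frac{2mW}{\ln(1/t)}.\tag{6}$$

**Passing to a tree.** We have $1/X_e^t=\min\{\|f\|^2+\|Af\|^2/t:f_e=1\}$. If the row-column incidence graph is a rooted tree, minimizing from the leaves upwards gives

$$X_e=\Big(1+\sum_r\frac{A_{re}^2}{t+S_r}\Big)^{-1},\qquad S_r=\sum_{e'}A_{re'}^2X_{e'}.\tag{7}$$

Here $r$ ranges over the child rows of $e$, and $e'$ over the child columns of $r$.

Suppose only that the first $L$ generations of columns around $e$ form a tree. Forcing $f$ to vanish from generation $L$ onwards increases the minimum. Dropping all terms beyond generation $L$ decreases it. So $X_e^t$ lies between the values of (7) with boundary values $0$ and $1$ at generation $L$.

Above the boundary, all values lie in $[t/(t+W),1]$. Moreover,
$$\sum_{e'}\frac{\partial\ln X_e}{\partial\ln X_{e'}}\le1-X_e\le\frac W{t+W}<1,$$
and each summand is non-negative. The two bounds therefore converge uniformly to a common limit as $L\to\infty$.

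In the local limit of $A$, a state row has ${\rm Poisson}(c)$ child columns. Each slot leads to a row with probability $1/2$, and that row has ${\rm Poisson}(\lambda)$ child columns. Let $X^t$ be the root value on this infinite tree. Then $\mathbb E\sum_eX_e^t/n\to\frac c2\mathbb EX^t$.

As $t\downarrow0$, the tree values decrease to a solution of (7) at $t=0$, where a positive number divided by zero is $\infty$. By (6), it remains to prove $\frac c2\mathbb EX^0=J^*$.

**Evaluating the root.** Let $P=(P_1,P_2)$ be distributions on $[0,1]$ for columns below a state and below a variable, respectively. Let $P'$ result from one application of (7) at $t=0$. Assume that each $P_i'$ is stochastically at most $P_i$ and gives the same mass to $(0,1]$.

Let $u$ and $y$ be the probabilities that $S_r>0$ at a state row and at a variable row whose children have laws $P$. A column has positive value iff all its child rows have $S_r>0$. So $P_1'$ and $P_2'$ give mass $us(y)^k$ and $u^2s(y)^{k-1}$ to $(0,1]$, and $(u,y)$ solves (5). We claim that the root value $X$ computed from children with laws $P$ satisfies

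$$\tfrac c2\,\mathbb EX\ge J(y),\quad\text{with equality if }P'=P.\tag{8}$$

Let $w_r$ be the entry of the root in row $r$, and let $X^{(r)}$ be its value with that row omitted. Rearranging (7) gives
$$X=\mathbf 1[X>0]-\sum_r\mathbf 1[S_r>0]\frac{w_r^2X^{(r)}}{w_r^2X^{(r)}+S_r}.$$
The value $X^{(r)}$ has law $P_i'$, where $i$ is the type of $r$, and is independent of $(w_r,S_r)$. Each subtracted term is non-decreasing in $X^{(r)}$. Replacing its law by $P_i$ therefore gives a lower bound on $\mathbb EX$, which is exact if $P'=P$.

After this replacement, $M=w_r^2X^{(r)}$ is distributed like one summand of the Poisson sum $S_r$. Let $\beta$ be the expected number of summands, and $\zeta$ the expected number of positive summands. Poisson size-biasing gives
$$\beta\,\mathbb E\Big[\mathbf 1[S_r>0]\frac M{M+S_r}\Big]=\Pr({\rm Poisson}(\zeta)\ge2)=:\gamma(\zeta).$$
Indeed, the left side is the expected total share in the sum held by summands that are accompanied by another positive summand. That share is $1$ when at least two summands are positive, and $0$ otherwise.

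The root has two state rows and, on average, $k/2$ variable rows. Writing $z=c\,u\,s(y)^k$, we obtain
$$\tfrac c2\,\mathbb EX\ge\tfrac12uz-\gamma(z)-\tfrac\alpha2\gamma(\ell(y)).$$
If $u=0$, the right side is $0=J(0)$. Otherwise put $\tau=c\,s(y)^k$, so that $u=\rho(\tau)$ and $z=\tau u$. The first two terms equal $z-u-uz/2$. As a function of $\tau$, this vanishes at $1$ and has derivative $\rho(\tau)^2/2$. It therefore equals $\frac12\int_0^ya$. Since $\gamma(\ell(y))=\int_0^y\ell$, this proves (8).

**Identifying the maximum.** The laws of the limiting tree values satisfy $P'=P$. By (8), $\frac c2\mathbb EX^0\le J^*$.

For the reverse inequality, we may assume $J^*>0$. Since $J'(y)\to-\infty$ as $y\to1$, a maximizer $y$ lies in $(0,1)$ and gives a solution $(u,y)$ of (5). Start with Bernoulli laws of means $us(y)^k$ and $u^2s(y)^{k-1}$, and iterate (7) at $t=0$. By (5), the masses on $(0,1]$ stay fixed. The first step is stochastically non-increasing because all values are at most $1$. Monotonicity gives the same for every later step.

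So (8) holds at every depth. The resulting root values are at most those computed with $t>0$ and boundary value $1$. Letting the depth grow and then $t\downarrow0$ gives $\frac c2\mathbb EX^0\ge J^*$. ∎

Two symmetries connect this calculation with sustainable flows. Given a sign $\sigma_i\in\{\pm1\}$ for each edge and variable, define $\Phi^\sigma$ as follows. If $\sigma_e=-1$, reverse $e$ and negate its amounts. If $\sigma_x=-1$, negate all amounts on $x$. Both operations preserve the distribution of $\Phi_n$.

**Theorem 3.** *If $\alpha>\alpha_{\rm term}$, then $\Phi_n$ terminates with probability tending to $1-\theta$. Moreover, whp either it has a positive cycle, or there are $w\in\mathbb R_{\ge0}^V$ and $p\in\mathbb R^Q$ such that*
$$w\cdot\Delta_e+p({\rm head}(e))-p({\rm tail}(e))\le-1\quad\text{for every edge }e.\tag{9}$$

*Proof.* For a convex set $C$ and vectors $v,b$,
$$\mathbf 1[v\in C+\mathbb R_{\ge0}b]+\mathbf 1[v\in C-\mathbb R_{\ge0}b]=\mathbf 1[v\in C]+\mathbf 1[v\in C+\mathbb Rb],$$
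because $\{t:v-tb\in C\}$ is an interval. Apply this identity to a list of vectors, one at a time. It shows that $v$ lies in the cone generated by their random signings with the same probability that it lies in the span of a uniformly random subset.

Edge $m$ carries a sustainable flow iff $-b_m$ lies in the cone generated by $b_1,\dots,b_{m-1}$ and the vectors $-\mathbf 1_x$ for $x\in V$. Apply the two symmetries with $\sigma_m=1$ and all other signs uniformly random. After multiplying each coordinate $x$ by $\sigma_x$, the event becomes
$$-b_m\in{\rm cone}\big(\{\sigma_eb_e:e<m\}\cup\{-\sigma_x\mathbf 1_x:x\in V\}\big).$$
Its probability is therefore $r_{m-1}$, where $r_j$ is the probability that a fresh random column, restricted to the rows of $A_j$, lies in the column span of $A_j$.

The sequence $r_j$ is non-decreasing, and
$$\mathbb E\operatorname{nul}(A_{j+1})-\mathbb E\operatorname{nul}(A_j)=r_j/2.$$
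Choose $c_2\in(c,2^k)$ with $\alpha>\alpha_{\rm term}(c_2)$. Lemma 4 gives
$$\tfrac12(\lfloor c_2n\rfloor-m+1)\,r_{m-1}\le\mathbb E\operatorname{nul}(A_{\lfloor c_2n\rfloor})=o(n).$$
Hence $r_{m-1}\to0$, and the expected number of edges that carry sustainable flows is $o(n)$.

Supports of sustainable flows are closed. By Lemma 3, whp such a flow exists only if there is a positive cycle. When no sustainable flow exists, the policy terminates by (1), and Farkas' lemma gives (9). Now apply (2). ∎

#### 5.1.4 Non-Termination Below the Lower Threshold

It remains to construct a sustainable flow with *connected* support. We first obtain flows with boundedly many components. Call a non-zero vector on the edges $\eta$-*large* if every component of its support, ignoring directions, has at least $\eta n$ states.

**Lemma 5.** *If $\alpha<\alpha_{\rm term}$, there is $\eta>0$ such that whp the following holds. For every set $R$ of at most $\sqrt n$ edges, $\Phi_n-R$ has an $\eta$-large sustainable flow.*

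*Proof.* Put $\delta=J^*/2>0$. For a connected graph $C$, let $\mu(C)$ be its number of edges minus its number of states, plus one. This is the dimension of its space of signed conserved flows.

**Small components contribute little.** Let $\mathcal G$ be the event that $\sum\mu(C)\le\delta n$ for every family of state-disjoint connected subgraphs $C$, each with fewer than $\eta n$ states. We show that $\mathcal G$ holds whp for small $\eta$.

Put $\varepsilon=\delta/2$. For $v\le\eta n$, the expected number of sets of $v$ states spanning at least $(1+\varepsilon)v$ edges is at most $(\mathrm en/v)^v(\mathrm ecv/n)^{(1+\varepsilon)v}$. The sum over these $v$ tends to zero when $\eta$ is small. So whp every $C$ under consideration has $\mu(C)\le\varepsilon|C|+1$, where $|C|$ counts states.

Trees have $\mu(C)=0$. For each fixed $L$, the expected number of undirected cycles of length at most $L$ is bounded, and at most $n/L$ longer cycles are disjoint. Hence whp only $o(n)$ members of any family contain cycles. This proves the claim.

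**A large kernel vector.** Suppose $\mathcal G$ holds and $\operatorname{nul}(A_U)>\delta n$. Start with the space $\ker A_U$. If the union of its supports has a component $C$ with fewer than $\eta n$ states, pass to the subspace that vanishes on $C$, and repeat.

Each step loses at most $\mu(C)$ dimensions, because restriction to $C$ gives a signed conserved flow. The discarded components are disjoint, so the final space is non-zero. A generic vector $f$ in it is $\eta$-large.

**Choosing signs.** Set $\sigma_e={\rm sign}(f_e)$ on the support of $f$. The vector $\sum_ef_e\Delta_e$ vanishes on variables outside $U$. Choose $\sigma_x$ for $x\in U$ to make its other coordinates non-negative. Then $|f|$ is an $\eta$-large sustainable flow of $\Phi^\sigma$, whatever the signs outside $U$ are.

Pajor's lemma (Pajor, 1985; see Kozma & Moran, 2013) states that any $\mathcal F\subseteq\{\pm1\}^I$ shatters at least $|\mathcal F|$ subsets of $I$. Here $U$ is *shattered* if every sign pattern on $U$ extends to a member of $\mathcal F$.

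Fix a set $R$ of edge indices and a policy $\Phi$ in $\mathcal G$. Let $I$ consist of the variables and the edges outside $R$. Let $\mathcal F$ contain the signings for which $(\Phi-R)^\sigma$ has no $\eta$-large sustainable flow. We have shown that no $U$ with $\operatorname{nul}(A_U)>\delta n$ is shattered. Consequently,
$$\Pr_\sigma(\sigma\in\mathcal F)\le\Pr_U(\operatorname{nul}(A_U)\le\delta n).$$

Signings preserve both $\mathcal G$ and the distribution of the policy. Deleting $R$ reduces nullity by at most $\sqrt n$. Averaging gives
$$\Pr(\mathcal G\text{ holds and the conclusion fails for }R)\le\Pr\big(\operatorname{nul}(A_m)\le\delta n+\sqrt n\big).$$
Changing one edge, or the membership of one element in $U$, changes the nullity by at most one. By Lemma 4 and the bounded differences inequality, the right side is $\exp(-\Omega(n))$. A union bound over the $\exp(O(\sqrt n\log n))$ choices of $R$ completes the proof. ∎

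Joining the components requires extra walks, and those walks consume variables. The next proof finds a large region in which every consumed variable has a surplus.

**Theorem 4.** *If $\alpha<\alpha_{\rm term}$, then whp $\Phi_n$ is non-terminating.*

*Proof.* Choose $1<c_1<c_2<c$ with $\alpha<\alpha_{\rm term}(c_1)$, and put $m_i=\lfloor c_in\rfloor$. Take $\eta$ from Lemma 5 applied to the first $m_1$ edges. In this proof, *flow* means an $\eta$-large sustainable flow. Sums of flows are flows.

Let $F_j$ be the union of the supports of flows on the first $j$ edges. Let $\Lambda_j$ be the set of variables on which some such flow has strictly positive effect. These sets grow with $j$, so there is a deterministic $j\in(m_1,m_2]$ with
$$\mathbb E|\Lambda_j\setminus\Lambda_{j-1}|\le d/(m_2-m_1)=O(1).$$
Call an edge of $F_j$ *tight* if it has a negative slot whose variable is outside $\Lambda_j$.

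**There are few tight edges.** Erase one specified slot of edge $j$, and let $\Lambda'$ be the resulting version of $\Lambda_j$. The erased slot is independent of $(\Lambda',\Lambda_{j-1})$.

Suppose this slot makes edge $j$ tight, and let $x$ be its variable. After the erasure, a flow through edge $j$ remains sustainable and strictly increases $x$. Hence $x\in\Lambda'\setminus\Lambda_{j-1}$. The slot thus makes the edge tight with probability at most $\mathbb E|\Lambda'\setminus\Lambda_{j-1}|/(2d)$.

On the other hand, $\Lambda'\subseteq\Lambda_j$ whenever the slot is positive. Therefore
$$\tfrac12\,\mathbb E|\Lambda'\setminus\Lambda_{j-1}|\le\mathbb E|\Lambda_j\setminus\Lambda_{j-1}|=O(1).$$
By symmetry, each of the $kj$ slots makes its edge tight with probability $O(1/d)$. The expected number of tight edges is $O(1)$.

By Lemma 5, whp some flow on the first $m_1$ edges avoids all tight edges. Let $K$ be a component of its support. Then $K\subseteq F_j$ is strongly connected, has at least $\eta n$ states, and decreases only variables in $\Lambda_j$.

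**Joining the components.** Add finitely many flows to obtain a flow $g$ that has support $F_j$ and strictly increases every variable in $\Lambda_j$. Its support has at most $1/\eta$ components $C_i$, each with at least $\eta n$ states.

Now expose the last $m-m_2$ edges. For each $i$, whp the first half includes positive edges from $K$ to $\Omega(n)$ distinct states of $C_i$. Then whp the second half includes a positive edge from one of those states back to $K$.

Complete each such pair of edges to a closed walk using a path in $K$, and let $h_i$ count its edge traversals. The vector $h_i$ has negative effect only on variables in $\Lambda_j$. For large $N$, the vector $Ng+\sum_ih_i$ is therefore a sustainable flow. Its support is connected, so (1) applies. ∎

#### 5.1.5 The Remaining Room for Improvement

The four theorems give the table in Sec. 1 and the following comparison.

**Corollary 1.** *If $\alpha\ne\alpha_{\rm sieve}$, the probability that some per-variable test accepts $\Phi_n$ while the Sieve rejects it tends to zero. If $\alpha_{\rm term}<\alpha<\alpha_{\rm sieve}$, then conditionally on termination, whp every per-variable test fails while the linear system (9) is feasible.*

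*Proof.* Below $\alpha_{\rm sieve}$, the first statement follows from Theorem 1. Above it, acceptance by the Sieve implies termination, and both events have limiting probability $1-\theta$. The second statement follows from Theorems 1 and 3, since $1-\theta>0$. ∎

The gap between the thresholds is not bounded by any constant factor.

**Corollary 2.** *For fixed $c>1$, as $k\to\infty$,*
$$\alpha_{\rm term}\to\int_0^c\rho(t)^2\,dt,\qquad\alpha_{\rm sieve}\sim\frac{c\,\rho(c)^2}{2}\cdot\frac k{\ln k}.$$

*Proof.* The function $a$ vanishes unless $1-y<2\ln c/k$. On this range, $\int_0^y\ell\to1$ uniformly. Also $\int_0^ya\le\int_0^c\rho^2$, with equality at $y=1$. This proves the first limit.

On the same range, $\ell(y)\ge\ln k-O(1)$ and $a(y)\le kc\rho(c)^2/2$. Both bounds are attained up to a factor $1+o(1)$ at $1-y=1/(k\ln k)$. This proves the second. ∎

### 5.2 Numerical Values of the Thresholds

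The following table gives approximate values obtained by evaluating (3) numerically. None of the proofs depends on them.

| $k$ | $c$ | $\alpha_{\rm term}$ | $\alpha_{\rm sieve}$ | $1-\theta$ |
|---|---|---|---|---|
| 1 | 1.5 | 0.076 | 0.10 | 0.25 |
| 2 | 2 | 0.33 | 0.48 | 0.5 |
| 3 | 3 | 1.1 | 1.6 | 0.625 |
| 10 | 2 | 0.32 | 1.3 | 0.998 |

**Example 2.** Take $k=10$, $c=2$, unit increments and decrements, and as many variables as control states. In the limit, about 99.8% of these policies terminate. The fraction accepted by the hierarchical sieve tends to zero, even if it tries every DEF in every round.

The first row shows that the gap is already present when each action changes one counter by one. These conclusions are consistent with the experiments of Srivastava (2023), which exhibit selected policies with at most ten control states and do not specify a sampling distribution.

## 6. Conclusions

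For sparse random policies with symmetric effects and default edge conditions, we determined how termination and its detection depend on the ratio of variables to control states. The original Sieve already attains the best threshold available to any per-variable test. Better elimination forests, finer path sets and additional memory cannot lower that threshold while the test remains per-variable. A single weighted sum of the variables, with an offset for each control state, reaches the true termination threshold.

The behavior at the two critical ratios and the rates of convergence remain open. So does the effect of additional edge conditions. Policies produced by planners or learners also have structure that our model lacks, and hierarchical decompositions may offer a larger advantage on them.
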